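# Greed Must Be Repeated: Tight Query Bounds for Deterministic Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Harshaw and Karbasi (2017) gave two fast algorithms for maximizing a non-monotone submodular function. The deterministic RepeatedGreedy runs the greedy algorithm $O(\sqrt k)$ times and obtains ratio $k+O(\sqrt k)$ on $k$-systems. The randomized SampleGreedy runs it once, on a sample, and obtains ratio $k+3$ on $k$-extendible systems. We prove that no deterministic algorithm can avoid the cost of the repetitions. On $k$-extendible systems with $n\ge k^{20}$ elements, the number of independence queries needed for ratio $k+\Delta$, where $3\le\Delta\le k$, is $\Theta(nk/\Delta)$ for deterministic algorithms and $\Theta(n/k)$ for randomized ones. Thus, the $O(n\sqrt k)$ independence queries of RepeatedGreedy are optimal for its ratio, and derandomizing SampleGreedy costs a factor of $\Theta(k^2)$. For general $k$-systems we also find the leading constant: $\lambda n$ queries cannot give a ratio below $k+k/(\lambda+1)-\varepsilon$, while $\lambda+2$ greedy runs give $k+k/(\lambda+1)+O(\lambda)$. The lower bounds hold even when the objective is known in advance and computation is unlimited.

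**Keywords:** Submodular maximization, $k$-systems, $k$-extendible systems, query complexity, derandomization

## 1 Introduction

One run of the greedy algorithm maximizes a monotone submodular function subject to a $k$-system up to a factor of $k+1$ (Fisher et al., 1978). The run needs only $n$ independence queries, where $n$ is the size of the ground set: it repeatedly tests the untested element of largest marginal value, and a rejected element never needs a second test. Without monotonicity, one run can fail badly, because the elements it picks may destroy the value of the others.

The deterministic remedy is to build several disjoint greedy solutions. Gupta et al. (2010) and Mirzasoleiman et al. (2016) used $k+1$ of them. Feldman, Harshaw and Karbasi (2017) showed that their algorithm RepeatedGreedy, with $\ell$ solutions, has ratio
$$k+\frac{k}{\ell-1}+O(\ell), \tag{1}$$
which is $k+O(\sqrt k)$ for $\ell=\lceil\sqrt k\rceil$. They also found a randomized remedy. On $k$-extendible systems, SampleGreedy reaches ratio $k+3$ with one greedy run on about $n/(k+1)$ random elements. They later matched this ratio deterministically, but again with $k+1$ solutions (Feldman et al., 2023).

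So the randomized algorithm becomes cheaper as $k$ grows, while its deterministic counterparts become more expensive. One might suspect that this is an artifact of the greedy method. An algorithm could inspect the objective to find the harmful elements, test many elements in one query, or share work between its solutions.

We show that none of this helps. Our first result is that every deterministic algorithm with ratio $k+\Delta$ makes $\Omega(nk/\Delta)$ independence queries, even on $k$-extendible systems and even if value queries are free. This is tight for all $3\le\Delta\le k$. In particular, the factor $\sqrt k$ in the complexity of RepeatedGreedy cannot be reduced.

Our second result concerns general $k$-systems and loses no constant factor. It shows that the term $k/(\ell-1)$ in (1) is unavoidable for every deterministic algorithm with $(\ell-2)n$ queries. As far as this term is concerned, RepeatedGreedy is within two greedy runs of the best possible algorithm. Table 1 summarizes the results.

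**Table 1: Number of independence queries for non-monotone objectives and large $n$**

| Constraint | Ratio | Algorithms | Upper bound | Lower bound |
|---|---|---|---|---|
| $k$-system | $k+O(\sqrt k)$ | deterministic | $O(n\sqrt k)$, RepeatedGreedy | $\Omega(n\sqrt k)$, Theorem 1 |
| $k$-system | $k+\Delta$, $\sqrt k\ll\Delta\ll k$ | deterministic | $(1+o(1))nk/\Delta$, RepeatedGreedy | $(1-o(1))nk/\Delta$, Theorem 2 |
| $k$-extendible | $k+\Delta$, $3\le\Delta\le k$ | deterministic | $O(nk/\Delta)$, SimultaneousGreedys | $\Omega(nk/\Delta)$, Theorem 1 |
| $k$-extendible | $k+\Delta$, $3\le\Delta\le k$ | randomized | $O(n/k)$, SampleGreedy | $\Omega(n/k)$, Appendix A |

**Organization:** Section 2 discusses earlier work. Section 3 defines the model and states our theorems. Section 4 treats $k$-systems, where the construction is simpler, and Section 5 treats $k$-extendible systems. Appendix A proves the remaining bounds of Table 1 by known arguments.

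## 2 Related Works

The closest earlier result is due to Feldman et al. (2023), who showed that RepeatedGreedy has ratio $k+\Omega(\sqrt k)$ for any number of iterations. That result concerns one algorithm. The same paper introduced SimultaneousGreedys, which supplies our upper bound for $k$-extendible systems. Han et al. (2021) obtained ratio $(1+\sqrt k)^2$ on $k$-systems with a randomized algorithm that keeps only two solutions, and hence needs only $2n$ independence queries. Its deterministic version keeps about $\sqrt k$ solutions. Our results show that this difference is inherent.

The known oracle hardness results for these constraints exclude ratios below $k$ for linear objectives, and below roughly $k+1/2$ for submodular ones (Badanidiyuru and Vondrák, 2014; Feldman et al., 2017). They do not address the cost of attainable ratios. For ratios of $k+3$ or more, we know of no earlier query lower bound beyond the trivial $\Omega(n)$. Aggarwal (2026) proves lower bounds for these constraints in a different model, streaming with bounded memory.

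More is known about value queries under a cardinality constraint. Li et al. (2022) and Peng and Rubinstein (2025) proved nearly linear lower bounds. Jiang et al. (2026) showed that a deterministic algorithm needs $\Omega(n^{4/3})$ value queries to attain the optimal ratio $e/(e-1)$ exactly for monotone objectives. Their adversary hides the objective, whereas ours reveals it and hides the constraint.

Some ingredients of our proofs have appeared before. Making an unqueried set independent is a classical adversary argument (Hausmann and Korte, 1978). In the hardness construction of Feldman et al. (2017), hidden elements become cheap once a set contains enough of them, and Section 5 uses the same principle. Jiang et al. (2026) also choose a hidden optimum after the queries are fixed, and also treat densely and sparsely queried regions differently. Directed cuts are a standard source of hard non-monotone objectives (Vondrák, 2013).

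## 3 Preliminaries and Main Results

### 3.1 Preliminaries

We write $S+u$ for $S\cup\{u\}$, $S-u$ for $S\setminus\{u\}$, and $x^+$ for $\max\{x,0\}$. For a set function $f$ on a ground set $\mathcal N$ of size $n$, let $f(u\mid S)=f(S+u)-f(S)$. The function is *submodular* if $f(u\mid S)\ge f(u\mid T)$ whenever $S\subseteq T$ and $u\notin T$. All our objectives are non-negative and submodular.

An *independence system* is a non-empty family $\mathcal I\subseteq2^{\mathcal N}$ closed under taking subsets. Its members are called *independent*. A *circuit* is a minimal set outside $\mathcal I$, and a *base* of $X\subseteq\mathcal N$ is a maximal independent subset of $X$.

**Definition 1.** An independence system is a *$k$-system* if $|S'|\le k|S|$ whenever $S$ is a base of a set $X$ and $S'\subseteq X$ is independent.

**Definition 2** (Mestre, 2006). An independence system $\mathcal I$ is *$k$-extendible* if, whenever $X\subseteq S\in\mathcal I$, $e\notin S$ and $X+e\in\mathcal I$, some $Y\subseteq S\setminus X$ with $|Y|\le k$ satisfies $(S\setminus Y)+e\in\mathcal I$.

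Every $k$-extendible system is a $k$-system.

An algorithm is given $k$ and the entire function $f$. It accesses $\mathcal I$ through *independence queries*, which ask whether an arbitrary set belongs to $\mathcal I$. We count only these queries. The algorithm has *ratio* $\alpha$ if it always outputs an independent set, and the value of its output is at least $1/\alpha$ times the optimum. For randomized algorithms, the value and the number of queries are measured in expectation.

Both constructions use the same kind of objective. Partition $\mathcal N$ into a set $H$ of *centers* and sets $B_a$ of *leaves*, one for each $a\in H$, with sizes as equal as possible. For $w\ge1$, let
$$f_w(S)=w\,|S\cap H|+\sum_{a\in H\setminus S}|S\cap B_a| .$$
A center is worth $w$, and a leaf is worth $1$ unless its center is also chosen. This is a non-negative linear function plus a directed cut function, so it is non-negative and submodular.

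Two independence systems *agree* on a family $\mathcal Q$ of sets if they contain the same members of $\mathcal Q$.

**Lemma 1.** *Let $\mathcal K$ be a class of independence systems, and let $\mathcal V$ be an independence system whose sets have value at most $s$. Suppose that for every family $\mathcal Q$ of at most $Q+1$ sets, some $\mathcal I\in\mathcal K$ agrees with $\mathcal V$ on $\mathcal Q$ and contains a set of value at least $\rho s$. Then no deterministic algorithm for $\mathcal K$ with at most $Q$ queries has ratio below $\rho$.*

*Proof.* Answer the queries according to $\mathcal V$. The first $Q+1$ answers are consistent with a member of $\mathcal K$, so the algorithm stops after at most $Q$ queries and outputs a set $T$. Let $\mathcal Q$ consist of the queries and $T$, and take the corresponding $\mathcal I$. The algorithm also outputs $T$ on $\mathcal I$. Hence $T\in\mathcal I$, so $T\in\mathcal V$ and $f(T)\le s$. ∎

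Given $\mathcal V$ and $\mathcal Q$, we choose one circuit of $\mathcal V$ inside each member of $\mathcal Q\setminus\mathcal V$. We denote the family of chosen circuits by $\mathcal C$. An independence system agrees with $\mathcal V$ on $\mathcal Q$ if it contains every member of $\mathcal Q\cap\mathcal V$ and no member of $\mathcal C$.

We also use the following fact throughout: a uniformly random subset consisting of a $\delta$ fraction of a set contains $j$ given elements with probability at most $\delta^j$.

### 3.2 Main Contributions

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all integers $k\ge1$ and $n\ge k^{20}$ and all $\Delta\ge3$. Every deterministic algorithm with ratio $k+\Delta$ for maximizing a non-negative submodular function over a $k$-extendible system makes at least $c\,nk/\Delta$ independence queries in the worst case.*

The proof also covers randomized algorithms that must meet the ratio on every execution. Together with Appendix A, the theorem determines the complexity up to constants.

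**Corollary 1.** *For $3\le\Delta\le k$ and $n\ge k^{20}$, the number of independence queries needed for ratio $k+\Delta$ on $k$-extendible systems is $\Theta(nk/\Delta)$ for deterministic algorithms and $\Theta(n/k)$ for randomized algorithms.*

For example, when $n=k^{20}$ and $\Delta=3$, the two complexities are $\Theta(n^{1.05})$ and $\Theta(n^{0.95})$. We have not optimized the exponent $20$ or the constant $c$. For $k$-systems, however, we obtain the correct constant.

**Theorem 2.** *Fix an integer $k\ge2$ and real numbers $\lambda\ge1$ and $\varepsilon>0$. For all sufficiently large $n$, no deterministic algorithm with at most $\lambda n$ independence queries has ratio $k+\frac{k}{\lambda+1}-\varepsilon$ for maximizing a non-negative submodular function over a $k$-system.*

RepeatedGreedy with $\ell\ge2$ iterations needs at most $\ell n$ independence queries. Its ratio is at most $(k+1)\frac{\ell}{\ell-1}+\frac{3\ell}2$ (Feldman et al., 2017, proof of Theorem 2, with a $3$-approximation for unconstrained maximization). Combining this with Theorem 2 for $\lambda=k/\Delta-2$ gives the following.

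**Corollary 2.** *Let $k\to\infty$, let $\Delta=\omega(\sqrt k)$ and $\Delta=o(k)$, and let $n$ be sufficiently large in terms of $k$ and $\Delta$. The number of independence queries needed to obtain ratio $k+\Delta$ deterministically on $k$-systems is $(1\pm o(1))\,nk/\Delta$.*

Our lower bounds also bound the running time and the total number of queries. The matching upper bounds count only independence queries, and we leave the optimal number of value queries open.

## 4 Hiding behind One Center: A Sharp Bound for $k$-Systems

In this section we prove Theorem 2. The idea is as follows. A solution containing a center $a$ gains nothing from the leaves of $B_a$. When the algorithm tries to extend such a solution, we can reject all other leaves, provided that about a $1/(\lambda+1)$ fraction of the optimum is hidden in $B_a$. It takes about $n$ queries to force us to hide that much. Thus, $\lambda n$ queries do not use up the optimum.

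Fix $k\ge2$ and $\lambda\ge1$, and let $n$ be large. Set $L=\lceil\ln n\rceil$ and
$$w=L^4,\qquad y=kL^3,\qquad z=kw+y,\qquad s=\lceil(\lambda+1)z/k\rceil+1,\qquad t=s-w .$$
Then $t\ge s/2$, and $w/s\to1/(\lambda+1)$ as $n\to\infty$. We use $\lfloor n^{2/3}\rfloor$ centers and the objective $f=f_w$. Each center has $\Theta(n^{1/3})$ leaves.

A set belongs to $\mathcal V$ if it has at most $s$ elements, has at most one center, and, when it contains a center $a$, has at most $t$ leaves outside $B_a$. All these sets have value at most $s$. Every circuit of $\mathcal V$ is a pair of centers, a set of size $s+1$, or a center $a$ together with $t+1$ leaves outside $B_a$. We call a circuit of the last kind *anchored at $a$*.

Fix a family $\mathcal Q$ of at most $\lambda n$ sets, and let $Q_a$ be the number of members of $\mathcal C$ anchored at $a$. Since $\sum_aQ_a\le\lambda n$ and $ks-k-z\ge\lambda z$, we can choose integers
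$$m_a\ge\lfloor zQ_a/n\rfloor\qquad\text{with}\qquad\sum_{a\in H}m_a=ks-k-z .$$
The hidden optimum $O$ is the union of the following disjoint sets:

- a set $O_H$ of $k$ centers, each with $m_a=0$ and $Q_a\le\sqrt n$;
- a set $Z_a\subseteq B_a$ of size $m_a$ for every center $a$;
- a set $Z$ of $z$ leaves whose centers lie outside $O_H$ and have $m_a=0$.

Thus $|O|=ks$ and $f(O)=k(s+w-1)$. The next lemma makes $O$ avoid most of what the algorithm has seen.

**Lemma 2.** *The set $O$ can be chosen so that:*

*(a) $O$ contains no member of $\mathcal C$.*

*(b) No member of $\mathcal C$ contains two elements of $Z$, and no member anchored in $O_H$ meets $Z$.*

*(c) For every center $a$ and every set $P$ of $t$ leaves, at most $m_a+y$ elements $u\in Z$ make $P+a+u$ an anchored member of $\mathcal C$.*

*Proof.* Choose $O_H$ uniformly at random, and then choose $Z$ and the sets $Z_a$ uniformly and independently. All but $ks+\lambda\sqrt n$ centers are eligible for $O_H$, and $n-O(n^{2/3})$ leaves are eligible for $Z$. Below, $\tilde O$ hides factors polynomial in $L$.

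A given pair of centers lies in $O$ with probability $O(n^{-4/3})$. Every other circuit has at least four leaves, so it lies in $O$ with probability $\tilde O(n^{-4/3})$. Hence (a) fails with probability $o(1)$.

A given circuit contains two elements of $Z$ with probability $\tilde O(n^{-2})$. At most $k\sqrt n$ members of $\mathcal C$ are anchored in $O_H$, and each meets $Z$ with probability $\tilde O(1/n)$. Hence (b) fails with probability $o(1)$.

For (c), fix $a$ and $P$. At most $Q_a$ leaves complete $P+a$ to an anchored member of $\mathcal C$. The expected number of them in $Z$ is at most $zQ_a/n+o(1)\le m_a+2$. By the inequality of Hoeffding (1963) for sampling without replacement, their number exceeds $m_a+y$ with probability at most $\exp(-2(y-2)^2/z)=\exp(-\Omega(L^2))$. Only $\lambda n(t+1)$ pairs $(a,P)$ can have a completion at all, so a union bound finishes the proof. ∎

Fix such an $O$. Let $\mathcal J$ be the family of sets $S$ that obey these rules:

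- **J1.** $|S|\le s$.
- **J2.** $|S\cap H|\le1$ or $S\cap H\subseteq O_H$.
- **J3.** If $S$ contains a center $a\notin O_H$, then $S$ has at most $t$ leaves outside $B_a\cup Z$.
- **J4.** $S$ contains no member of $\mathcal C$.

Let $\mathcal I=\mathcal J\cup2^O$. This is an independence system containing $\mathcal V$. By Lemma 2(a), no member of $\mathcal C$ belongs to it. Therefore, it agrees with $\mathcal V$ on $\mathcal Q$.

**Lemma 3.** *$\mathcal I$ is a $k$-system.*

*Proof.* Let $S$ be a base of $X$, and let $S'\subseteq X$ be independent. Every independent set has at most $ks$ elements and at most $k$ centers. So we may assume that $|S|<s$ and $X\ne S$. Subsets of $O$ of size at most $s$ obey J1–J4, and thus $S\in\mathcal J$.

Suppose first that $X\setminus S$ contains only centers. If $S$ contains a center, then $|S'|\le|S|-1+k\le k|S|$. Otherwise, $S+a\notin\mathcal V$ for some center $a$, which forces $|S|>t\ge2$. Then $|S'|\le|S|+k\le k|S|$.

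Suppose now that $X\setminus S$ contains a leaf $b$. Then $S+b$ violates J3 or contains an anchored member of $\mathcal C$. In either case, using Lemma 2(b) in the second, $S$ contains a center $a$ for which the set $P$ of leaves of $S$ outside $B_a\cup Z$ has size at least $t-1$. Put $R=Z\cup Z_a$. The sets $\{a\}$, $P$ and $S\cap R$ are disjoint, so
$$|S|\ge t+|S\cap R| . \tag{2}$$
If $S'\in\mathcal J$, then $|S'|\le s\le2t\le k|S|$. It remains to treat $S'\subseteq O$.

We claim that $X\setminus S$ contains at most $m_a+y$ elements of $R$. For such an element $u$, the set $S+u$ obeys J1–J3. It must therefore contain an anchored member $C$ of $\mathcal C$ with $u\in C$.

- If $a\in O_H$, then $R=Z$ and all centers of $S$ lie in $O_H$. This contradicts Lemma 2(b), so no such $u$ exists.
- If $a\notin O_H$, then $a$ is the only center of $S$, and $C$ is anchored at $a$. Hence $u\notin B_a$, so $u\in Z$. By Lemma 2(b), the other $t$ leaves of $C$ lie in $P$. By J3, $|P|\le t$, so $C=P+a+u$. The claim follows from Lemma 2(c).

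The claim and (2) give
$$|S'|\le|O\cap X|\le ks-(z+m_a)+(m_a+y)+|S\cap R|=kt+|S\cap R|\le k|S| . \qquad∎$$

*Proof of Theorem 2.* Apply the construction with a fixed $\lambda'>\lambda$ in place of $\lambda$, so that $\lambda'n\ge\lambda n+1$ for large $n$. By Lemmata 1 and 3, an algorithm with at most $\lambda n$ queries has ratio at least $k(s+w-1)/s$. This tends to $k+k/(\lambda'+1)$, which exceeds $k+k/(\lambda+1)-\varepsilon$ when $\lambda'$ is close enough to $\lambda$. ∎

## 5 Hiding behind Many Centers: A Tight Bound for $k$-Extendible Systems

In the previous construction, inserting one element into $O$ can force the deletion of most of $O$. In a $k$-extendible system, the optimum must instead disappear at a rate of at most $k$ elements per insertion, whatever the order of the insertions. We achieve this by allowing many centers in a solution. Each is only slightly more valuable than a leaf, and each hides only a small part of the optimum.

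Let $q_0$ be a sufficiently large absolute constant. Throughout the construction, $q\ge q_0$ is an integer, $k\ge30q$ and $n\ge k^{20}$. Set
$$s=15q,\qquad t=14q,\qquad s_1=s-8,\qquad w=1+\frac1q,\qquad m=\left\lceil\frac kq\right\rceil,\qquad \kappa=k-2m .$$
Then $s\le k/2$ and $30\le m\le2k/q$. In particular, $m/k$ is as small as we wish. We use $\lfloor n^{1/3}\rfloor$ centers and the objective $f=f_w$, and we let
$$\mathcal V=\{S\subseteq\mathcal N:\ |S|\le s,\text{ and }f(T)\le s\text{ for all }T\subseteq S\}.$$
Call a circuit of $\mathcal V$ *long* if it has $s+1$ elements, and *short* otherwise.

**Observation 1.** *Every circuit of $\mathcal V$ has between $s-14$ and $s+1$ elements. A short circuit has value greater than $s$, and it contains no center together with one of its leaves.*

*Proof.* By minimality, a circuit has at most $s+1$ elements, and a short circuit $C$ has $f(C)>s$. Thus $|C|>s/w>s-15$. If $C$ contained a center and one of its leaves, deleting the leaf would preserve the value, contradicting minimality. ∎

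### 5.1 Planting the Optimum

Let $\gamma=10^{-6}$, and fix a family $\mathcal Q$ of at most $\gamma qn/160$ sets. The number of centers lying in at least $\gamma n$ members of $\mathcal C$ is at most $|\mathcal Q|(s+1)/(\gamma n)\le q^2/10$. The integer
$$p=\lfloor\kappa(q-8)/m\rfloor-s$$
lies between $q^2/10$ and $q^2$, because $q/4\le\kappa/m\le q$. We can therefore *mark* exactly $p$ centers so that every unmarked center lies in fewer than $\gamma n$ members of $\mathcal C$.

The hidden optimum $O$ is the union of the following disjoint sets:

- a set $O_H$ of $kt$ unmarked centers;
- a set $Z_a\subseteq B_a$ of size $m$ for every marked center $a$;
- a set $Z$ of $ms$ leaves whose centers are unmarked and lie outside $O_H$.

Let $O_B=O\setminus O_H$. Since $|O_B|=m(p+s)$ and $s_1-t=q-8$,
$$\kappa(s_1-t)-m\le|O_B|\le\kappa(s_1-t). \tag{3}$$
Using $mq\le2k$ and $m\le k$, we get
$$f(O)=wkt+|O_B|\ge kt+14k+k(q-8)-2mq-m\ge k(s+1). \tag{4}$$

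Call two members $C,C'$ of $\mathcal C$ *close* if both $C\setminus C'$ and $C'\setminus C$ have at most $30$ elements. Let $\Gamma(C)$ be the union of the sets $C'\setminus C$ over all $C'$ close to $C$.

**Lemma 4.** *The set $O$ can be chosen so that:*

*(a) Every member of $\mathcal C\cup(\mathcal Q\cap\mathcal V)$ contains at most five elements of $O_H$ and at most one element of $O_B$.*

*(b) If $C\in\mathcal C$ meets $Z$ and contains at least $60$ unmarked centers, then $|Z\cap\Gamma(C)|\le k/10$.*

*Proof.* Choose $O_H$ uniformly at random, and then choose $Z$ and the sets $Z_a$ uniformly and independently. The fractions of the eligible elements that these sets take are at most $k^2/n^{1/3}$ for $O_H$, at most $k/n^{2/3}$ for each $Z_a$, and at most $60k/n$ for $Z$. The last bound holds because $ms\le30k$ and at least $n/2$ leaves are eligible.

Part (a) concerns at most $kn$ sets, each of size at most $k$. It fails with probability at most
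$$kn\left[k^6\left(\frac{k^2}{n^{1/3}}\right)^6+k^2\left(\frac{k}{n^{2/3}}\right)^2\right]=\frac{k^{19}}n+\frac{k^5}{n^{1/3}}\le\frac2k .$$

For (b), fix $60$ unmarked centers of $C$. Every circuit close to $C$ contains at least $30$ of them, and each of them lies in fewer than $\gamma n$ members of $\mathcal C$. Hence at most $2\gamma n$ circuits are close to $C$, and $|\Gamma(C)|\le60\gamma n$.

Let $j=\lceil k/10\rceil$. If (b) fails for $C$, then $Z$ contains an element of $C$ and $j$ elements of the disjoint set $\Gamma(C)$. Summing over $C$, the probability of this is at most
$$kn\cdot k\cdot\frac{60k}n\cdot\left(\frac{e\cdot60\gamma n}{j}\cdot\frac{60k}n\right)^j\le60k^3\,2^{-k/10}.$$
The two failure probabilities sum to less than $1$, since $k\ge30q_0$. ∎

### 5.2 The Independence System

Fix such an $O$. For a set $S$, let $F(S)=S\setminus O$, and let $\nu(S)$ be the number of unmarked centers in $F(S)$. Define
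$$W(S)=|F(S)|+\frac{|F(S)\cap H|}q,\qquad E(S)=\sum_{\text{marked }a\notin S}|S\cap Z_a|+\big(|S\cap Z|-m\,\nu(S)\big)^+ .$$
Thus $W(S)$ is the sum of the singleton values of the elements of $F(S)$. Informally, each center in $F(S)$ shelters up to $m$ planted leaves: a marked center shelters its own, and an unmarked center shelters elements of $Z$. The number $E(S)$ counts the planted leaves of $S$ that remain exposed.

A circuit of $\mathcal V$ is *forbidden* if it belongs to $\mathcal C$, or if it avoids $O_B$ and has at most five elements of $O_H$. By Lemma 4(a), every forbidden circuit has at most five elements of $O_H$ and at most one of $O_B$. By Observation 1, it has at least $s-20$ elements outside $O$.

Let $\mathcal I$ be the family of sets $S$ that obey these rules:

- **I1.** $|S\cap O_H|\le5+k\,(t-|F(S)|)^+$.
- **I2.** $E(S)+m|F(S)|\le1+ms+\kappa\,(s_1-W(S))^+$.
- **I3.** $|S\cap O_B|\le1+\kappa\,(s_1-|F(S)|)^+$.
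- **I4.** $S$ contains no forbidden circuit.

The first $t$ insertions into $O$ push out the planted centers through I1. The later ones push out the planted leaves through I2 and I3. The second part of the next observation keeps these two stages from overlapping.

**Observation 2.** *(a) Adding an element to a set increases the left side of I2 by an amount between $0$ and $m$. (b) Every set $S$ with $|F(S)|\le t$ obeys I2 and I3.*

*Proof.* Adding an element of $O$ increases $E$ by $0$ or $1$ and does not change $F$. Adding any other element increases $m|F|$ by $m$ and decreases $E$ by an amount between $0$ and $m$. This proves (a).

In (b), rule I3 follows from (3). For I2, let $A=F(S)\cap H$. Since $|Z|=ms\ge m\,\nu(S)$,
$$E(S)\le E(S\cup O_B)=|O_B|-m|A|\le\kappa(s_1-t)-\kappa|A|/q\le\kappa(s_1-W(S)).$$
Adding $m|F(S)|\le ms$ gives I2. ∎

**Lemma 5.** *$\mathcal I$ is an independence system that contains $O$ and agrees with $\mathcal V$ on $\mathcal Q$. Moreover, $|F(S)|\le s$ for every $S\in\mathcal I$.*

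*Proof.* As a set grows, the left sides of I1–I3 do not decrease and their right sides do not increase. Hence $\mathcal I$ is closed under taking subsets. The set $O$ obeys I1 because $|O_H|=kt$. It obeys I2 and I3 by Observation 2(b), and I4 because forbidden circuits have elements outside $O$.

A member of $\mathcal Q\cap\mathcal V$ has at most $s$ elements and contains no circuit of $\mathcal V$. By Lemma 4(a), it obeys all four rules. Members of $\mathcal C$ violate I4. This proves the agreement.

Finally, all circuits of $\mathcal V$ that avoid $O$ are forbidden. So $F(S)\in\mathcal V$ whenever $S\in\mathcal I$. ∎

### 5.3 Verifying Extendibility

Fix $X\subseteq S\in\mathcal I$ and $e\notin S$ such that $P=X+e$ belongs to $\mathcal I$. We must make $S+e$ independent by deleting at most $k$ elements, none of them in $P$. We begin by deleting
$$Y_0=F(S)\setminus X,$$
and we let $T=(S\setminus Y_0)+e$. Then
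$$|Y_0|\le s\le k/2,\qquad F(T)=F(P),\qquad|F(T)|\le\min\{s,|F(S)|+1\},\qquad W(T)\le W(S)+w .$$
Let $x_1,x_2,x_3$ be the amounts by which $T$ violates I1, I2 and I3, rounded up. The amount is $0$ if the rule holds. Call the insertion *expanding* if $e\notin O$ and $Y_0=\varnothing$.

**Observation 3.** *If the insertion is expanding, then $x_1,x_2\le k$ and $x_3\le\kappa$. Otherwise, $x_1,x_3\le1$ and $x_2\le2m$.*

*Proof.* Compare $T$ with $S$. By Observation 2(a), the left side of I2 grows by at most $m$.

In the expanding case, the left sides of I1 and I3 do not change. The three right sides drop by at most $k$, $\kappa w\le\kappa+m$ and $\kappa$, respectively. Recall that $\kappa+2m=k$.

Otherwise, $|F(T)|\le|F(S)|$ and $W(T)\le W(S)+1/q$. The left sides of I1 and I3 grow by at most $1$, and their right sides do not drop. The right side of I2 drops by at most $\kappa/q\le m$. ∎

**Observation 4.** *Let $P\subseteq T'\subseteq T$. If $T'$ violates one of I1–I3, then deleting a suitable element of $T'\setminus P$ lowers the left side of that rule by $1$ and changes no right side. This element lies in $O_H$ for I1, and in $O_B$ for I2 and I3.*

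*Proof.* We have $F(T')=F(P)$, and $P$ obeys the rule. So the left side is larger for $T'$ than for $P$, which settles I1 and I3. For I2, some term of $E$ is larger for $T'$ than for $P$. That term is a positive integer, and it drops by $1$ when we delete an element of $T'\setminus P$ from the corresponding set $Z_a$ or $Z$. ∎

Every deletion from $O_B$ lowers the left side of I3. Consequently, if we delete $d$ elements of $O_B$ for other reasons and repair I3 last, we delete at most $\max\{d,x_3\}$ elements of $O_B$ in total.

The main step is to show that few deletions destroy all the forbidden circuits.

**Lemma 6.** *Suppose that $T$ contains a forbidden circuit. Then $|T\cap O_H|\le6$ and $x_2\le m$. Moreover, there is a set $U\subseteq O_B\setminus P$ with $|U|\le k/4$ such that deleting $U$ and $O_H\setminus P$ from $T$ leaves no forbidden circuit.*

*Proof.* Let $C_0\subseteq T$ be forbidden. Then $|F(T)|\ge s-20$, so $|F(S)|\ge s-21\ge t$. Rule I1 for $S$ now gives $|T\cap O_H|\le6$.

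If $C_0$ is long, then $W(T)\ge|F(T)|\ge s-5$. If it is short, then $W(T)\ge f(C_0)-6w>s-6w$. In both cases $W(S)\ge s-7w\ge s_1$. Rule I2 for $S$ and Observation 2(a) therefore give $E(T)+m|F(T)|\le1+ms+m$. Hence
$$x_2\le m\qquad\text{and}\qquad E(T)\le22m . \tag{5}$$

If $T$ contains a long forbidden circuit, then $|F(S)|\ge s-6\ge s_1$, and I3 for $S$ gives $|T\cap O_B|\le2$. We take $U=(T\cap O_B)\setminus P$, and the deletions leave exactly $P$. From now on, assume that all forbidden circuits in $T$ are short.

Call an element of $Z_a$ *safe* if $a\in T$ and $F(T)\cap B_a=\varnothing$. Let $U$ consist of the elements of $O_B\setminus P$ that lie in a forbidden circuit inside $T$ and are not safe. Every forbidden circuit inside $T$ misses at most $20$ elements of $F(T)$, because $|F(T)|\le s$. The elements of $U$ are of three kinds.

1. *Elements of sets $Z_a$ with $a\notin T$.* There are at most $E(T)\le22m$ of them.

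2. *Elements of sets $Z_a$ with $a\in T$ and $F(T)\cap B_a\ne\varnothing$.* Here $F(T)$ contains both $a$ and a leaf of $a$. By Observation 1, $C_0$ misses one of the two. So there are at most $20$ such centers, and at most $20m$ such elements.

3. *Elements of $Z$.* If $\nu(T)<80$, then (5) gives $|T\cap Z|\le102m$. Otherwise, consider the forbidden circuits inside $T$ that meet $Z$. They all belong to $\mathcal C$, and each has at least $60$ unmarked centers. Each has at most six elements of $O$ and misses at most $20$ elements of $F(T)$, so any two are close. If $C$ is one of them, then all lie in $C\cup\Gamma(C)$. By Lemma 4, together they contain at most $1+k/10$ elements of $Z$.

Altogether, $|U|\le42m+\max\{102m,\,1+k/10\}\le k/4$.

Let $T'$ be the set left after the deletions, and suppose that it contains a forbidden circuit $C$. Since $P\in\mathcal I$, some element $o$ of $C$ lies outside $P$. This element was not deleted, so it is a safe element of some $Z_a$. It is the only element of $O_B$ in $C$, and $F(T)\cap B_a=\varnothing$. Thus $C\cap B_a=\{o\}$. By Observation 1, $a\notin C$, and so
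$$f(C-o+a)=f(C)-1+w>s .$$
The set $C-o+a$ therefore contains a circuit of $\mathcal V$. That circuit avoids $O_B$ and has at most five elements of $O_H$, so it is forbidden. But $C-o+a\subseteq F(T)\cup(T'\cap O_H)\subseteq P$, which contradicts $P\in\mathcal I$. ∎

**Lemma 7.** *$\mathcal I$ is $k$-extendible.*

*Proof.* Suppose first that $T$ contains no forbidden circuit. We repair I1, I2 and I3 in this order, using Observation 4. The total number of deletions is at most
$$|Y_0|+x_1+\max\{x_2,x_3\}.$$
If the insertion is not expanding, this is at most $k/2+1+2m\le k$. If it is expanding, then $Y_0=\varnothing$, and there are two cases. When $|F(T)|\le t$, Observation 2(b) gives $x_2=x_3=0$. When $|F(T)|>t$, we have $|F(S)|\ge t$, and thus $x_1=0$. In both cases the total is at most $k$ by Observation 3.

Suppose now that $T$ contains a forbidden circuit. We make the deletions of Lemma 6. Rule I4 then holds, and so does I1, because the remaining elements of $O_H$ lie in $P$. We next repair I2 and then I3. The total number of deletions is at most
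$$|Y_0|+6+\max\{k/4+m,\ x_3\}.$$
This is at most $6+\kappa\le k$ if the insertion is expanding, and at most $3k/4+m+6\le k$ otherwise. ∎

*Proof of Theorem 1.* Let $q=\lfloor k/(16\Delta)\rfloor$, and suppose first that $q\ge q_0$. Then $k\ge48q$, so the construction applies. By Lemmata 5 and 7 and Inequality (4), every family of at most $\gamma qn/160$ sets admits a $k$-extendible system that agrees with $\mathcal V$ on it and contains a set of value at least $k(s+1)$. Moreover,
$$\frac{k(s+1)}s=k+\frac k{15q}>k+\Delta .$$
By Lemma 1, an algorithm with ratio $k+\Delta$ makes more than $\gamma qn/160-1=\Omega(nk/\Delta)$ queries.

If $q<q_0$, then $k/\Delta<16q_0$, and it suffices to show that $n$ queries are needed. Take $f(S)=|S|$ and reject every non-empty query. After fewer than $n$ queries, some singleton $\{u\}$ has not been queried. The answers are consistent with both $\{\varnothing\}$ and $\{\varnothing,\{u\}\}$, which are $k$-extendible. The algorithm must output $\varnothing$ on the first system, so it has no finite ratio on the second. ∎

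**Remark.** The system $\mathcal V$ is itself $k$-extendible, since its sets have at most $s\le k$ elements. The proof shows that every execution on $\mathcal V$ (or on $\{\varnothing\}$, in the second case) with too few queries is also a failing execution on some valid instance. Hence a randomized algorithm that meets the ratio on every execution also needs $\Omega(nk/\Delta)$ queries in expectation.

## A The Remaining Bounds for $k$-Extendible Systems

The deterministic upper bound uses SimultaneousGreedys. The algorithm and its analysis are due to Feldman et al. (2023). We include a proof to make the number of independence queries explicit.

**Lemma 8.** *For $2\le\ell\le k+1$, ratio $(k+1)\ell/(\ell-1)$ can be obtained deterministically on $k$-extendible systems with $\ell n$ independence queries.*

*Proof.* Start with empty solutions $S_1,\dots,S_\ell$. A pair $(u,j)$ is *available* if it has not been tested and $u$ lies in no solution. While some available pair has $f(u\mid S_j)>0$, test the available pair of largest marginal value, and add $u$ to $S_j$ if $S_j+u$ is independent. Output the best of the final solutions $S_1^*,\dots,S_\ell^*$. Each pair is tested at most once.

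Let $\mathrm{OPT}$ be an optimal set. For the analysis, we maintain sets $R_j$, initially equal to $\mathrm{OPT}$, with three properties: $R_j$ is disjoint from all current solutions, $S_j\cup R_j$ is independent, and $R_j\supseteq(\mathrm{OPT}\cap S_j^*)\setminus S_j$. For $o\in R_j$, the pair $(o,j)$ is available, since an earlier test would have succeeded.

Suppose that $u$ joins $S_i$ with gain $g$. If $u\in\mathrm{OPT}$, then $u\in R_i$. We remove $u$ from all the sets $R_j$, and charge the at most $\ell-1\le k$ removals with $j\ne i$ to this step. If $u\notin\mathrm{OPT}$, we apply Definition 2 to $u$ and the sets $S_i\cup(\mathrm{OPT}\cap S_i^*)\subseteq S_i\cup R_i$. This removes at most $k$ elements of $R_i\setminus S_i^*$, and we charge them to this step. Both updates preserve the three properties.

A charged removal of $o$ from $R_j$ satisfies $f(o\mid S_j^*)\le f(o\mid S_j)\le g$. Elements left in $R_j$ at the end have non-positive marginal values. By submodularity,
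$$\sum_j\big[f(S_j^*\cup\mathrm{OPT})-f(S_j^*)\big]\le k\sum_jf(S_j^*).$$
Pairwise disjoint sets satisfy $\sum_jf(S_j^*\cup\mathrm{OPT})\ge(\ell-1)f(\mathrm{OPT})$ (Feldman et al., 2017, Lemma 2). Combining the two inequalities proves the lemma. ∎

The randomized lower bound is a standard entropy argument.

**Lemma 9.** *Every randomized algorithm with ratio $\alpha$ on $k$-extendible systems makes at least $n/(2\alpha)$ independence queries in expectation on some instance.*

*Proof.* Let $f(S)=|S|$ and $\mathcal I=2^R$, where $R$ is a uniformly random subset of $\mathcal N$. Fixing the coins of the algorithm gives a binary decision tree. A leaf with output $T$ is reached only if $T\subseteq R$, so it has probability at most $2^{-|T|}$. Thus $\mathbb E|T|$ is at most the entropy of the leaf reached, which is at most the expected number of queries. Averaged over the coins, $\mathbb E|T|\ge\mathbb E|R|/\alpha=n/(2\alpha)$. ∎

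*Proof of Corollary 1.* The deterministic bounds follow from Theorem 1 and from Lemma 8 with $\ell=1+\lceil(k+1)/(\Delta-1)\rceil$. SampleGreedy runs the greedy algorithm on a sample containing each element with probability $1/(k+1)$, and has ratio $(k+1)^2/k\le k+3$ (Feldman et al., 2017, Theorem 1). It needs at most one independence query per sampled element. Lemma 9, with $\alpha=k+\Delta\le2k$, gives the matching lower bound. ∎
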